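# Polynomial-Time Blowfish Data Synthesis with Microaggregation Guarantees

Claude

*Autonomous unpublished manuscript*

## Abstract

A Blowfish policy lists the substitutions of one record that a release must hide. Soft voting lets an evolutionary synthesizer add less noise under such a policy, but it has come without a guarantee on the resulting data. We give a polynomial-time synthesizer, private under the $\rho$-zCDP form of Blowfish privacy, that competes with non-private microaggregation. If the $n$ records can be split into $K$ groups with mean distance $\alpha$ to the group centers, then with high probability the output has Wasserstein error $O(\alpha)+\tilde O(K\Gamma/(n\sqrt\rho))$. The synthesizer is told neither $K$ nor the groups.

The price $\Gamma$ does not depend on the data. For Gower distance on finite numeric, ordinal, flat or hierarchical attributes, with arbitrary per-attribute policy graphs, it is the sum of the per-attribute reaches. For Euclidean distance and an arbitrary policy graph, it is the square root of the trace of a given ellipsoid containing the protected differences.

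For $\rho\le1/64$ and $n\ge K/\sqrt\rho$, the additive term is optimal up to polylogarithmic factors for radius and threshold policies on $\mathbb R^N$, and for Gower policies whose unprotected attributes can separate the groups. On $p$ binary attributes, all protected, groups of size $\tilde O(1/\sqrt\rho)$ suffice, whereas standard zCDP needs $\Omega(\sqrt{p/\rho})$.

## 1 Introduction

Blowfish privacy [17] weakens differential privacy (DP) so that a data owner can publish more accurate data. The owner draws a *policy graph* on the possible records, and only substitutions along its edges must be hidden.

Hu, Ramesh Babu and Milani [20] recently brought policies to evolutionary synthesis [22], where private records vote for candidate synthetic records. They showed that a softmax vote has small sensitivity when the *reach* of the policy, the length of its longest edge, is small compared with the temperature. Their analysis concerns the noise in one round and does not bound the error of the final table. It leaves the temperature to a pilot on public data. It also finds that protecting one flat categorical attribute removes nearly all of the saving.

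These findings lead to our question: *how accurate can synthetic data be under a given policy, and can that accuracy be reached in time polynomial in the number of attributes?*

Our benchmark is *microaggregation*, which partitions the table into groups and replaces each record by the center of its group. Suppose a good partition were public. Hiding one record takes noise of size about $\Gamma/\sqrt\rho$, where $\rho$ is the privacy budget and $\Gamma$ is a parameter of the policy. The mean of $k$ records needs $k$ times less noise, and $k$ records share it. Each group would therefore add about $\Gamma/\sqrt\rho$ to the total error.

The partition, however, is private. We show that not knowing it costs a constant factor in the distortion and a polylogarithmic factor in the noise. For every partition into $K$ groups with mean distance $\alpha$ to the centers, our output has Wasserstein error

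$$O\!\left(\alpha+\ell^7\,\frac{K\,\Gamma}{n\sqrt\rho}\right).$$

Here $\ell$ is logarithmic in $n$, in the inverse failure probability, and in the dimension or total number of attribute values. The result covers Gower tables with per-attribute policies and Euclidean tables with arbitrary policies (Definition 1).

For Gower tables, $\Gamma$ is the *sum* of the per-attribute reaches. A protected binary attribute contributes its whole weight, in line with the floor found in [20]. But the weights sum to one, so $\Gamma\le1$ even when every attribute is protected. On wide tables this policy still does far better than DP.

Our contributions are the following.

- *An end-to-end guarantee.* The synthesizer runs in polynomial time and needs no public data, generator, separation between groups or tuned temperature. It also places a candidate near every individual record (Theorem 2).
- *A selection rule based on soft votes.* It admits candidates one at a time. Its privacy loss is proportional to the distance a record moves, up to a polylogarithmic factor, however many candidates it admits (Lemma 4).
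- *A crossover step.* It assembles high-dimensional records from unlabeled low-dimensional fragments, losing only a constant factor (Lemma 7).
- *Lower bounds.* For small budgets, the additive term is tight up to polylogarithmic factors for two broad classes of policies (Theorem 10). On binary tables, per-attribute protection reduces the required group size by a factor of about $\sqrt p$ (Theorem 11).

Section 2 fixes definitions and Section 3 discusses earlier work. Section 4 describes the synthesizer, Section 5 analyzes it, and Section 6 gives the lower bounds. Proofs that are only sketched appear in full in Appendix A.

## 2 Preliminaries

### 2.1 Blowfish Privacy and zCDP

A table $D=(x_1,\dots,x_n)$ has rows in a metric space $(\mathcal T,d)$, and $n$ is public. Two tables are *neighbors* if they differ in one row and the two values are joined in the policy graph.

A mechanism *costs* $c$ on a pair of tables if, for every $\gamma>1$, both Rényi divergences of order $\gamma$ between its two output laws are at most $c\gamma$. It is *$\rho$-private* if it costs $\rho$ on all neighbors. This is the zCDP Blowfish privacy of [20], with substitution edges and no public constraints. The complete graph gives standard zCDP.

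We use four facts from [6].

- Costs add under adaptive composition, and post-processing is free.
- Shifting $\mathcal N(0,\sigma^2I)$ by $\delta$ costs $\|\delta\|^2/(2\sigma^2)$.
- A likelihood ratio within $e^{\pm\varepsilon}$ costs $\varepsilon^2/2$.
- On tables $k$ neighbor steps apart, a $\rho$-private mechanism has KL divergence at most $k^2\rho$.

### 2.2 The Price of a Policy

**Definition 1 (Settings and price).**

1. *Gower setting.* $\mathcal T=\mathcal T_1\times\dots\times\mathcal T_p$ is finite, $N=\sum_a|\mathcal T_a|$, and $d=\sum_a d_a$, with the weights absorbed into $d_a$. Each metric $d_a$ is of negative type, meaning that $\sqrt{d_a}$ is Euclidean. Every policy edge changes one attribute. Let $r_a$ be the greatest length of an edge changing attribute $a$, or $0$ if there is none. The *price* is $\Gamma=\sum_a r_a$.
2. *Euclidean setting.* $\mathcal T=\mathbb R^N$ and the policy graph is arbitrary. We are given $\Sigma\succeq0$ such that every edge $(x,y)$ has $x-y=\Sigma^{1/2}g$ for some $\|g\|\le1$. The *price* is $\Gamma=\sqrt{\operatorname{tr}\Sigma}$.

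Numeric, ordinal, flat and tree distances embed in $\ell_1$, so they are of negative type. A Euclidean policy of radius $\theta$ has price $\theta\sqrt N$. In both settings every edge has length at most $\Gamma$, and we assume $\Gamma>0$.

### 2.3 Accuracy and Microaggregation

The synthesizer outputs a distribution $\nu$ on a finite population, from which rows can be drawn at no privacy cost. Its error is the Wasserstein distance $W_1(\mu_D,\nu)$, the least mean distance over couplings of $\nu$ with the empirical distribution $\mu_D$.

For an *opening cost* $\lambda>0$, the best microaggregation has value

$$F_\lambda(D)=\min_{Z\subseteq\mathcal T}\ \sum_i d(x_i,Z)+\lambda|Z|.$$

A row is *$h$-crowded* if at least $\lambda/h$ rows, itself included, lie within distance $h$ of it. The *crowd radius* $s_i$ is the least $h$ for which $x_i$ is $h$-crowded. It lies in $[\lambda/n,\lambda]$ and is a variant of the Mettu–Plaxton radius [26].

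**Lemma 1 (Crowd radii).** For nonempty $I\subseteq[n]$ and $q\in\{1,2\}$,

$$s_i^q\le\frac2{|I|}\sum_{j\in I}d(x_i,x_j)^q+\left(\frac{2\lambda}{|I|}\right)^q.\tag{1}$$

Consequently $\sum_i s_i\le4F_\lambda(D)$.

*Proof.* Let $h^q$ be the right side of (1). By Markov's inequality, at least $|I|/2\ge\lambda/h$ rows lie within $h$ of $x_i$. For the second claim, let $I$ be the rows served by a center $z$. Summing (1) over $I$ with $q=1$ gives at most $4\sum_{i\in I}d(x_i,z)+2\lambda$. ∎

### 2.4 Conventions and Tools

Fix a failure probability $\beta\in(0,1/2)$ and put $\ell=\lceil\log_2(4nN/\beta)\rceil$. Let $m$ be a sufficiently large constant multiple of $\ell$, and $L$ a sufficiently large constant multiple of $m$. *With high probability* (w.h.p.) means failure probability at most $2^{-c\ell}$, with $c$ large enough for a union bound over the polynomially many such events below.

The *scales of $\lambda$* are $\lambda2^{-t}$ for $0\le t\le\lceil\log_2n\rceil$. For each $s\in[\lambda/n,\lambda]$, some scale lies in $[s,2s]$. We use three standard results.

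*Random projections* [8]. Project $\mathbb R^{N'}$ onto a uniformly random $m$-dimensional subspace and multiply by $\sqrt{N'/m}$. If $N'\le m$, use the identity. A fixed vector's length is preserved within a factor $2$, except with probability $e^{-\Omega(m)}$.

*Expanders* [10]. For every perfect square $B\ge4$ there is an explicit loopless graph on $[B]$, of maximum degree $8$, such that every map $f$ from $[B]$ into a Euclidean space satisfies

$$\frac1{B^2}\sum_{b,b'}\|f(b)-f(b')\|^2\le\frac{O(1)}B\sum_{\text{edges }(b,b')}\|f(b)-f(b')\|^2.\tag{2}$$

This is the spectral gap, applied to each coordinate.

*Log-concave sampling* [23, Theorem 2.1]. Let $f$ be convex and Lipschitz on an explicit polytope. One can sample from a density that is pointwise within a factor $e^{\pm\varepsilon}$ of the density proportional to $e^{-f}$. The time is polynomial in the description of the polytope, the product of the Lipschitz constant and the outer radius, and the logarithms of $1/\varepsilon$ and of the ratio of outer to inner radius.

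## 3 Related Work

*Evolutionary synthesis.* González, Fanti and Ramdas [14] prove Wasserstein bounds for Private Evolution under DP. McMillan, Talwar and Zhou [24] replace the ambient dimension by properties of the generator. They also recover well-separated clusters of size roughly $\sqrt n$ or more, given a warm start. Neither analysis uses a policy. The soft vote, and the idea that its sensitivity should follow the reach, come from [20].

*Wasserstein synthesis.* DP rates are known for cubes and compact metric spaces [4, 19], and in terms of intrinsic dimension [18, 29]. The closest result for relaxed privacy is by Boedihardjo, Strohmer and Vershynin [5]. Among other cases, they characterize optimal accuracy on connected spaces where privacy and error use the same metric, and they obtain the exponent $1/(q+1)$ for measures on $[0,1]^q$. They set running time aside. Here the policy and the error metric may differ, and the mechanism is efficient.

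*Policy-aware mechanisms.* Haney, Machanavajjhala and Ding [16] answer fixed linear workloads under a policy, working with the histogram over the whole domain. Ghazi et al. [13] show gains from per-attribute privacy for query release, heavy hitters and learning. Charging privacy by the squared displacement of a record, as our subroutines do, is concentrated geo-privacy [21].

*Clustering and microaggregation.* Microaggregation has been combined with DP in [3, 28]. Efficient DP clustering commonly projects to low dimension, clusters there, and lifts the centers by noisy averaging [12]. Our selection rule builds on the repeated exponential mechanism of Gupta et al. [15, 25], and on the observation of Ghazi et al. [11] that subsampling makes it purely private. We add soft votes, which make the privacy loss shrink with the length of the substitution.

*Assembling local lists.* Dinur et al. [9] combine local lists into global codewords using unique games on expanders [1]. Our crossover is a Euclidean analogue, in which entries agree only approximately and need not be separated. Semidefinite registration of point clouds [7] is also related, but there the correspondences between patches are known.

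## 4 Synthesis by Selection, Mutation and Crossover

The synthesizer first builds a polynomial-size *pool* containing a point within $O(s_i)$ of every row. It then selects a small population from the pool and weights it. A step that meets an empty list or an infeasible program returns the empty set.

### 4.1 Selection by Soft Voting

Fix a public pool $Q$ and a radius $h\le\lambda$, and set $\tau=h/L$ and $A=32L^2$. Given the multiset $C$ of candidates already admitted, a voter at $y$ gives a candidate $c$ the vote

$$v_C(y,c)=\frac{e^{-d(y,c)/\tau}}{e^{-3L}+e^{-d(y,c)/\tau}+\sum_{c'\in C}e^{-d(y,c')/\tau}}.$$

This is the share that $c$ would win in a soft vote against $C$, with an added option to abstain.

> **Algorithm 1: Select$(D,Q,h,\lambda)$**
>
> 1. Make $32A$ copies of each row. Keep each copy independently with probability $\kappa=h/(2\lambda)$. The kept copies are the voters.
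> 2. Start from $C=\emptyset$ and repeat at most $2^L$ times:
>    - Put $H(c)=\sum_{\text{voters }y}v_C(y,c)$ for $c\in Q$, and $H(\text{stop})=A$.
>    - Draw from $Q\cup\{\text{stop}\}$ with probability proportional to $e^{H/(4L)}$.
>    - Leave the loop on "stop". Otherwise add the draw to $C$.
> 3. Return a maximal subset of $C$ with pairwise distances above $26h$, cut to at most $n$ points.

### 4.2 Mutation in Low Dimension

The routine **Evolve** takes a table in $\mathbb R^{2m}$. Its initial list consists of the rows plus independent $\mathcal N(0,(\lambda/L)^2I)$ noise. It then visits the scales $h$ of $\lambda$ in decreasing order.

At scale $h$, it mutates each point of the previous list by every vector of the lattice $(h/\sqrt{2m})\mathbb Z^{2m}$ of length at most $61h$. Running Select on these mutations gives the list for scale $h$.

### 4.3 Crossover Along an Expander

In high dimension there are too many mutations to enumerate. The usual remedy of projecting once and lifting by averages is costly under a policy. A projection stretches some directions by $\sqrt{N/m}$, and a protected substitution may point in one of them. We instead evolve many projections separately and combine the results without reading the data again.

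The routine **Cover** takes a table in $\mathbb R^{N'}$. Let $B$ be the least perfect square that is at least $\max(4,N'/m)$, and pad the rows with zeros to dimension $Bm$. Split a uniformly random orthogonal matrix into $B$ blocks of $m$ rows, and let $P_b$ be block $b$ multiplied by $\sqrt B$. Then

$$\frac1B\sum_b\|P_bx\|^2=\|x\|^2.\tag{3}$$

For each expander edge $e=(b,b')$, run Evolve on the points $P_ex_i=(P_bx_i,P_{b'}x_i)$.

Fix a scale $h$ and put $\eta=30h$. Let $C_e$ be the list for edge $e$ at this scale. An entry $y\in C_e$ has one part $y_b\in\mathbb R^m$ for each endpoint $b$ of $e$. The entries carry no row identifiers. **Crossover** combines them in two steps.

1. Find a vector $u_y$ for every entry of every list such that, whenever the edges of $y$ and $y'$ have a common endpoint $b$,

$$\|u_y-u_{y'}\|^2\le8\|y_b-y'_b\|^2+33\eta^2,\qquad\|y_b-y'_b\|^2\le8\|u_y-u_{y'}\|^2+33\eta^2.\tag{4}$$

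   This includes pairs from the same list. The constraints are linear in the Gram matrix, so they form a semidefinite program.

2. Fix an edge $e(b)$ at each vertex $b$. For every entry $y$, output the unique point $z(y)$ with $P_bz(y)=y'_b$ for all $b$, where $y'\in C_{e(b)}$ minimizes $\|u_{y'}-u_y\|$.

Cover returns the union of these outputs over all scales.

### 4.4 Adapting the Pool to the Policy

*Euclidean tables.* Diagonalize $\Sigma$ with its eigenvalues in decreasing order. *Band* $j\ge0$ consists of the coordinates $t$ with $2^j\le t<2^{j+1}$, and $x^{(j)}$ denotes the restriction of $x$ to it. There are $J=O(\ell)$ bands.

Run Cover on each band with opening cost $\lambda/\sqrt J$, obtaining sets $Q_j$. Draw an independent random projection $S_j$ for each band and put $\psi(x)=(S_jx^{(j)})_j$. Run Cover on $\psi(D)$ with opening cost $\lambda$. Each resulting point $c$ gives one pool point, whose band $j$ is the element of $Q_j$ with $S_j$-image nearest to $c^{(j)}$.

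*Gower tables.* Fix public maps $\xi_a:\mathcal T_a\to\mathbb R^m$ with

$$\tfrac14d_a(u,u')\le\|\xi_a(u)-\xi_a(u')\|^2\le4d_a(u,u').$$

They are obtained by randomly projecting a Euclidean representation of $\sqrt{d_a}$ and checking the result. Write $\xi=(\xi_a)_a$.

For each scale $h$, put $w_a=hr_a/\Gamma$. Let each value $u\in\mathcal T_a$ cast the soft vote $\pi_u(c)\propto e^{-\ell d_a(u,c)/w_a}$ over $c\in\mathcal T_a$, and encode it as

$$\phi_a(u)=\sum_c\pi_u(c)\,\xi_a(c).$$

If $r_a=0$, take $\phi_a=\xi_a$. Run the Euclidean construction on the rows encoded by $\phi=(\phi_a)_a$, with opening cost $\lambda/\sqrt h$ and

$$\Sigma_h=\bigoplus_a\frac{196\,\ell^2r_a\Gamma}{h}\,I_m.$$

Decode each resulting point by taking, in each attribute, the value with the nearest $\xi_a$-image. The pool is the union over all scales.

### 4.5 The Final Population and Its Weights

Let $c_0,c_1\ge1$ be absolute constants, fixed in the analysis. Run Select on the pool with opening cost $c_0\lambda$, at each scale of $c_0\lambda$. The population $C$ consists of all the outputs and one arbitrary fixed point.

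Put $\varepsilon=\sqrt\rho/4$. Each row draws one $c\in C$ with probability proportional to $e^{-\varepsilon d(x_i,c)/(2\Gamma)}$. Join two points of $C$ when they are within $c_1\lambda$. For each connected component $C^j$, let $D^j$ be the $n_j$ rows whose draws fell in it.

If $n_j>0$, sample a distribution $\nu^j$ from the simplex on $C^j$, with density proportional to $e^{-f_j}$, where

$$f_j(w)=\frac{\varepsilon n_j}{2\Gamma}\,W_1(\mu_{D^j},w).$$

Use the sampler of Section 2.4 with accuracy $\min(\varepsilon,1)$. The output is $\nu=\sum_j(n_j/n)\nu^j$. The split into components keeps the sampler's running time independent of the diameter of the data.

## 5 Privacy and Accuracy of the Synthesizer

### 5.1 The Main Guarantee

**Theorem 2 (Synthesis competes with microaggregation).** In either setting of Definition 1, let $\rho>0$ and $\lambda=c\,\ell^7\,\Gamma/\sqrt\rho$, for a sufficiently large absolute constant $c$. The synthesizer is $\rho$-private. It runs in time polynomial in $n$, $N$, $1/\beta$ and the input length, assuming exact real arithmetic. For every table, with probability at least $1-\beta$:

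- (a) $d(x_i,C)=O(s_i)$ for every row $i$;
- (b) $W_1(\mu_D,\nu)=O(F_\lambda(D)/n)$.

**Corollary 3 (Two kinds of structure).** On the same event:

1. If the table has a partition into groups of at least $k$ rows, with mean distance $\alpha$ to the centers, the error is $O(\alpha+\lambda/k)$.
2. Suppose $\Delta\ge\lambda/n$ and, for every $h\le\Delta$, the rows are covered by $(\Delta/h)^q$ balls of radius $h$. Then the error is $O\big(\Delta^{q/(q+1)}(\lambda/n)^{1/(q+1)}\big)$.

*Proof.* In the first case $F_\lambda/n\le\alpha+\lambda/k$. In the second, $F_\lambda/n\le h+(\lambda/n)(\Delta/h)^q$, and we equate the two terms. ∎

The guarantee also controls marginals. On equally weighted flat attributes, an optimal coupling shows that the mean $\ell_1$ error of the two-way marginals, the measure used in [20], is at most $4W_1$.

### 5.2 Selection: Privacy Loss Proportional to Distance

A voter can give only a bounded total vote to the admitted candidates $c_1,c_2,\dots$. To see this, put $Z_t=e^{-3L}+\sum_{s\le t}e^{-d(y,c_s)/\tau}$. The vote for $c_t$ at its admission is $1-Z_{t-1}/Z_t\le\ln(Z_t/Z_{t-1})$. Hence

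$$\sum_t v_{\{c_1,\dots,c_{t-1}\}}(y,c_t)\le\ln(1+2^Le^{3L})\le4L.\tag{5}$$

**Lemma 4 (Privacy of selection).** In any metric space, moving one row from $y$ to $y'$ changes the probability of each output of Select by a factor of at most $\exp(O(L^3)\,d(y,y')/\lambda)$.

*Proof.* We move the row's copies one at a time. Fix one copy, the set of other copies that are kept, and a complete sequence of draws $c_1,c_2,\dots$. Let $p_t$ be the law of draw $t$ when our copy is dropped. Let $u_t(c)\in[0,1]$ be its vote for $c$ at that step, divided by $4L$, with $u_t(\text{stop})=0$.

Keeping the copy multiplies the probability of the sequence by $g=e^{U-V}$, where

$$U=\sum_tu_t(c_t),\qquad V=\sum_t\ln\mathbb E_{p_t}e^{u_t}\ge0.$$

By (5), $U\le1$.

Interpolate linearly, over unit time, between the distance vectors $(d(y,c))_{c\in Q}$ and $(d(y',c))_{c\in Q}$. Inequality (5) uses only nonnegativity of distances, so it holds along the way. With $\zeta=2d(y,y')/\tau$, the form of the vote gives $|\dot u_t(c)|\le\zeta u_t(c)$. Thus $|\dot U|\le\zeta$, and

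$$|\dot V|\le\zeta\sum_t\frac{\mathbb E_{p_t}[u_te^{u_t}]}{\mathbb E_{p_t}e^{u_t}}\le e\zeta\sum_t\mathbb E_{p_t}u_t\le e\zeta V,$$

where the last step is Jensen's inequality. Although $V$ may be large, $Ve^{-V}\le1/e$. Therefore

$$|\dot g|\le e^{1-V}\zeta(1+eV)\le2e\zeta.$$

Averaging over whether the copy is kept, the probability of the sequence is a constant times $1-\kappa+\kappa g$. Since $\kappa\le1/2$, its logarithm changes by at most $4e\kappa\zeta$. This ratio bound survives averaging over the other copies.

Summing over the $32A$ copies gives $128eA\kappa\zeta=128eAL\,d(y,y')/\lambda$. Step 3 of Select is post-processing. ∎

**Lemma 5 (Accuracy of selection).** If $|Q|\le2^L$, then w.h.p.:

- (a) every point returned by Select is within $4h$ of a row;
- (b) every $h$-crowded row within $h$ of $Q$ is within $30h$ of a returned point;
- (c) at most $128F_\lambda(D)/\lambda$ points are returned.

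*Proof sketch.* An uncovered crowded row gives some candidate far more votes than "stop". An admitted candidate has many rows nearby, and any microaggregation pays for them. See Appendix A.1.

**Lemma 6 (Low-dimensional evolution).** Evolve takes polynomial time and costs $O(\ell^7)\|\delta\|^2/\lambda^2$ when one row moves by $\delta$. W.h.p., at each scale $h$, every list entry is within $4h$ of a row, and every $h$-crowded row is within $30h$ of the list.

*Proof.* The initial noise costs $L^2\|\delta\|^2/(2\lambda^2)$. By Lemma 4, each of the $O(\ell)$ calls to Select costs $O(\ell^6)\|\delta\|^2/\lambda^2$.

The lattice cells around the mutation vectors lie in a ball of radius $61.5h$. Comparing volumes, there are at most $(61.5\sqrt{2\pi e})^{2m}\le255^{2m}$ such vectors. Each pool therefore has at most $n\cdot255^{2m}\le2^L$ points.

We induct over the scales. An $h$-crowded row is within $60h$ of the previous list. For $h=\lambda$ this follows from the Gaussian tail bound. For smaller $h$ it holds because the row is also $2h$-crowded. The lattice has covering radius $h/2$, so some mutation lies within $h$ of the row. Lemma 5 now applies. ∎

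### 5.3 Crossover Loses a Constant Factor

Matching fragments one after another would let the error grow at each match. The semidefinite program instead places all fragments in one Euclidean space, where expansion turns agreement along edges into agreement on average over all pairs.

**Lemma 7 (Assembling unlabeled fragments).** Suppose each $P_b$ preserves the distances among $x_1,\dots,x_n$ within a factor $2$. Suppose also that every entry of every $C_e$ is within $\eta$ of $P_ex_j$ for some $j$. Then Crossover runs in polynomial time. If every $C_e$ has an entry within $\eta$ of $P_ex_i$, some output point is within $O(\eta)$ of $x_i$.

*Proof. Feasibility.* For each entry $y$, choose a row $x_j$ as in the hypothesis and put $u_y=x_j$. If $y$ and $y'$ share the endpoint $b$, then

$$\|u_y-u_{y'}\|\le2\|y_b-y'_b\|+4\eta,\qquad\|y_b-y'_b\|\le2\|u_y-u_{y'}\|+2\eta.$$

Squaring gives (4) with $32$ in place of $33$. The slack lets the ellipsoid method find a solution in polynomial time. From now on, let $u$ be any solution.

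*Agreement.* Let $y(e)\in C_e$ be within $\eta$ of $P_ex_i$, and define $f(b)=u_{y(e(b))}$. For an edge $e=(b,b')$, the $b$-parts of $y(e)$ and $y(e(b))$ are within $2\eta$. By (4), $\|u_{y(e)}-f(b)\|^2\le65\eta^2$, and the same holds at $b'$. So $\|f(b)-f(b')\|^2\le260\eta^2$ on every edge. By (2), some $b_0$ satisfies

$$\frac1B\sum_b\|f(b)-f(b_0)\|^2=O(\eta^2).\tag{6}$$

*Decoding.* Consider the output $z=z(y(e(b_0)))$. In block $b$, let $y'$ be the entry chosen for it. The entry $y(e(b))$ was also available, so $\|u_{y'}-f(b_0)\|\le\|f(b)-f(b_0)\|$. Hence $\|u_{y'}-f(b)\|\le2\|f(b)-f(b_0)\|$. The second inequality of (4) gives

$$\|y'_b-y(e(b))_b\|^2\le32\|f(b)-f(b_0)\|^2+33\eta^2.$$

Now $P_bz=y'_b$, and $y(e(b))_b$ is within $\eta$ of $P_bx_i$. Averaging over $b$ and using (3) and (6) yields $\|z-x_i\|^2=O(\eta^2)$. ∎

**Proposition 8 (Covering in any dimension).** For $N'$ polynomial in $N$ and $\ell$, Cover takes polynomial time and returns $O(nN'\ell)$ points. It costs $O(\ell^7N')\|\delta\|^2/\lambda^2$ when one row moves by $\delta$. W.h.p., every row $x_i$ is within $O(s_i)$ of its output.

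*Proof.* For every rotation, (3) and the degree bound give $\sum_e\|P_e\delta\|^2\le8B\|\delta\|^2$. Since $B=O(N')$, Lemma 6 gives the cost. At each scale there are $O(B)$ lists of at most $n$ entries, which gives the size.

W.h.p., every $P_b$ preserves distances between rows within a factor $2$, so every $P_e$ expands them by less than $3$. Row $i$ is then $h$-crowded in every projected table whenever $h\ge3s_i$. It is also always $\lambda$-crowded. One of these two cases supplies a scale $h\le6s_i$. At that scale, Lemma 6 provides the hypotheses of Lemma 7 with $\eta=30h$. ∎

### 5.4 From Displacement to the Price

**Proposition 9 (The pool).** In either setting, the construction of Section 4.4 takes polynomial time and returns at most $2^L$ points. On neighbors it costs $O(\ell^9)\Gamma^2/\lambda^2$ in the Euclidean setting and $O(\ell^{13})\Gamma^2/\lambda^2$ in the Gower setting. For an absolute constant $c_0\ge1$, w.h.p. every row $x_i$ is within $c_0s_i$ of the pool.

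*Proof sketch.* Protected differences are short in the large bands, which offsets the dimension in Proposition 8. Squared distances add over bands, so (1) keeps the approximation factor constant. For Gower tables, the soft encoding at scale $h$ turns radius $h$ into radius $O(\sqrt h)$ and price $\Gamma$ into price $\tilde O(\Gamma/\sqrt h)$. The required group size, which is proportional to their ratio, changes only by logarithmic factors. See Appendix A.2.

### 5.5 Proof of Theorem 2

*Privacy.* Edges have length at most $\Gamma$. By Proposition 9 and Lemma 4, the pool and the final selections together cost $O(\ell^{13})\Gamma^2/\lambda^2\le\rho/2$.

The draws made by the rows have likelihood ratio within $e^{\pm\varepsilon}$. Given those draws, a substitution changes one $f_j$, by at most $\varepsilon/2$ everywhere. Exact sampling would then have ratio within $e^{\pm\varepsilon}$, and approximate sampling has ratio within $e^{\pm3\varepsilon}$. The weights therefore cost $(4\varepsilon)^2/2=\rho/2$.

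*Population.* Choose a scale $h$ of $c_0\lambda$ in $[c_0s_i,2c_0s_i]$. Row $i$ is within $h$ of the pool, and at least $\lambda/s_i\ge c_0\lambda/h$ rows lie within $h$ of it. Lemma 5(b) gives $d(x_i,C)\le60c_0s_i$, which proves (a). Lemma 5(c), together with $F_\lambda\ge\lambda$, gives $|C|=O(\ell F_\lambda/\lambda)$.

*Weights.* W.h.p., each row's draw lies within $d(x_i,C)+O(\ell\Gamma/\varepsilon)=O(\lambda)$ of it. For a large enough $c_1$, the draw is thus in the same component as the row's nearest candidate. Consequently

$$\sum_j\min f_j=\frac{\varepsilon}{2\Gamma}\sum_id(x_i,C).$$

We bound the excess as is usual for convex scores [2]. Let $f$ be convex on a convex set of dimension $q$, translated so that its minimum is $0$ at the origin. Then $f(w/2)\le f(w)/2$, so $\int e^{-f/2}\le2^q\int e^{-f}$. By Markov's inequality, a sample with density proportional to $e^{-f}$ has $f=O(q+\ell)$ w.h.p. Approximate sampling multiplies the failure probability by at most $e$.

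Each $f_j$ is convex. Summing over the components gives

$$nW_1(\mu_D,\nu)\le\sum_id(x_i,C)+O(\ell|C|\,\Gamma/\sqrt\rho).$$

The first term is $O(F_\lambda)$ by (a) and Lemma 1. The second is $O(\ell^2\Gamma F_\lambda/(\lambda\sqrt\rho))=O(F_\lambda)$. This proves (b).

*Time.* Each $f_j$ is evaluated by a linear program. Components have diameter at most $c_1\lambda|C|$, and $\varepsilon\lambda/\Gamma=O(\ell^7)$, so $f_j$ has a polynomial Lipschitz constant. All the other steps are polynomial because $L=O(\ell)$. ∎

*Scope of the analysis.* The exponents in the running time and in $\ell$ are large, and we make no claim of practicality. On a table with no close rows, the guarantee is no better than perturbing each row separately. The theorem concerns the synthesizer of Section 4. It does not establish convergence of the resampling loop of [20], and it does not cover participation edges.

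## 6 Lower Bounds

On tables with at most $K+1$ distinct rows, Theorem 2 gives error $\tilde O(K\Gamma/(n\sqrt\rho))$. The next result matches this for mechanisms with any running time.

**Theorem 10 (The price is necessary).** Let $1\le k\le1/(8\sqrt\rho)$ be an integer and $n\ge Kk$. Consider tables made of $K$ groups of $k$ identical rows, with all remaining rows equal. Every $\rho$-private mechanism has the following expected error on some such table.

- (a) *Euclidean setting.* Suppose the edges are the pairs with $x-y\in\mathcal E$, where $\mathcal E$ is compact and closed under multiplication by $[-1,1]$. Let $\Gamma$ be the least possible price. The error is $\Omega\big(K\Gamma/(n\sqrt\rho\,\log2N)\big)$.
- (b) *Gower setting.* Suppose the policy is a product of per-attribute graphs and $k=\lfloor1/(8\sqrt\rho)\rfloor$. Suppose the unprotected attributes have $K+1$ value combinations at pairwise distance at least $\Gamma/10$. The error is $\Omega\big(K\Gamma/(n\sqrt\rho)\big)$.

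Part (a) includes radius policies in every norm and per-coordinate thresholds. When every attribute is protected, high dimension itself separates the groups.

**Theorem 11 (Binary tables).** Let $\mathcal T=\{0,1\}^p$ with equal-weight Gower distance, $n=Kk$ and $p\ge64\ln(2K)$. Suppose either that

- (a) all single-attribute substitutions are protected and $k\le1/(8\sqrt\rho)$, or that
- (b) the policy graph is complete and $k\le\sqrt p/(8\sqrt\rho)$.

Then every $\rho$-private mechanism has expected error at least $1/16$ on some table made of $K$ groups of $k$ identical rows.

Under the policy in (a) we have $\Gamma=1$. By Corollary 3, groups of size $O(\ell^7/\sqrt\rho)$ then suffice for any fixed error. Part (b) shows that standard zCDP needs groups larger by a factor of $\sqrt p$, up to logarithms.

*Proof sketch.* Draw the value of each group at random. Privacy limits what the output reveals about that value, so much of the group's mass is misplaced. See Appendix A.3.

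## 7 Conclusion and Future Work

In the Gower and Euclidean settings, a private synthesizer can match the best microaggregation of a table within a constant factor, while paying $\tilde O(\Gamma/\sqrt\rho)$ for each group. For the policies of Section 6, no mechanism can pay much less. The price can be computed before the data is read. Under Gower distance it adds over attributes and stays bounded even when all of them are protected.

Three questions remain. Crossover relies on costs adding in squares, so a matching result for pure Blowfish privacy needs another argument. Replacing lattice mutations by a learned generator might make the method practical. Finally, some tables have structure that groups do not capture, such as low rank, and we do not know how much a policy helps there.

## A Full Proofs

### A.1 Proof of Lemma 5

Each row supplies $16Ah/\lambda$ voters in expectation. By Chernoff bounds, w.h.p. the following hold for all $i$.

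- If $x_i$ is $h$-crowded, at least $8A$ voters lie within $h$ of it.
- If fewer than $\lambda/(128h)$ rows lie within $8h$ of $x_i$, fewer than $A/4$ voters do.

An option whose score is more than $A/2$ below the best is drawn with probability at most $e^{-A/(8L)}=e^{-4L}$. There are at most $2^L+1$ options and $2^L$ draws, so w.h.p. this never happens. Every admitted candidate then has $H\ge A/2$, and at "stop" every candidate has $H\le3A/2$.

By (5), the scores of the admitted candidates sum to at most $4L\cdot32An$. There are thus at most $256nL<2^L$ admissions, so the loop ends with "stop".

*Parts (a) and (c).* A voter farther than $4h$ from $c$ gives it a vote of at most $e^{-L}$. All such voters together give at most $32Ane^{-L}\le A/4$. An admitted $c$ therefore has at least $A/4$ voters within $4h$, which proves (a).

These voters lie within $8h$ of a single row. Hence at least $\lambda/(128h)$ rows lie within $12h$ of $c$.

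The balls of radius $13h$ around the points of the separated subset are disjoint, and each contains a row. So the cut to $n$ points removes nothing. For any set of centers $Z$, each ball either contains a center or has rows contributing at least $\lambda/128$ to $\sum_id(x_i,Z)$. This proves (c).

*Part (b).* Let $x_i$ be $h$-crowded and let $c\in Q$ be within $h$ of it. Suppose no admitted candidate is within $4h$ of $x_i$.

A voter within $h$ of $x_i$ has numerator at least $e^{-2L}$ in its vote for $c$. The other terms of the denominator total at most $(1+2^L)e^{-3L}\le e^{-2L}$. Each such voter therefore gives $c$ at least $1/2$, so $H(c)\ge4A$ at "stop". This is a contradiction. Passing to the separated subset adds at most $26h$. ∎

### A.2 Proof of Proposition 9

The bounds on time and size follow from Proposition 8 and the choice of $L$.

**Euclidean setting.**

*Privacy.* The $t$-th eigenvalue of $\Sigma$ is at most $\Gamma^2/t$. Every protected difference $\delta$ therefore satisfies

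$$\sum_j2^j\|\delta^{(j)}\|^2\le\sum_tt\,\delta_t^2\le\Gamma^2.$$

Band $j$ has dimension at most $2^j$. By Proposition 8, the bands together cost $O(\ell^7J)\Gamma^2/\lambda^2$.

Every realization of $S_j$ has $\|S_j\|^2\le2^j$, so $\|\psi(\delta)\|\le\Gamma$. The last call works in dimension at most $mJ$ and costs $O(\ell^9)\Gamma^2/\lambda^2$.

*Accuracy.* Let $s_{ij}$ be the crowd radius of row $i$ in band $j$, for opening cost $\lambda/\sqrt J$. Let $I$ be the set of rows within $s_i$ of $x_i$, so that $\lambda/|I|\le s_i$. Apply (1) with $q=2$ and this same $I$ in each band, and sum:

$$\sum_js_{ij}^2\le2s_i^2+J\cdot\frac{4\lambda^2}{J|I|^2}\le6s_i^2.$$

By Proposition 8, w.h.p. $\sum_jd(x_i^{(j)},Q_j)^2=O(s_i^2)$.

The map $S_j$ is independent of $Q_j$. So w.h.p. it preserves, within a factor $2$, all distances among the points of $Q_j$ and the restricted rows. The crowd radius of $\psi(x_i)$ is then at most $2s_i$. The last call thus returns a point $c$ with $\|c-\psi(x_i)\|=O(s_i)$.

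Let $z$ be the pool point decoded from $c$, and put $e_j=\|c^{(j)}-S_jx_i^{(j)}\|$. Comparing $z^{(j)}$ with the point of $Q_j$ nearest to $x_i^{(j)}$ gives

$$\|z^{(j)}-x_i^{(j)}\|\le2\big(\|S_jz^{(j)}-c^{(j)}\|+e_j\big)\le4d(x_i^{(j)},Q_j)+4e_j.$$

Summing squares yields $\|z-x_i\|=O(s_i)$.

**Gower setting.**

*The encoding.* Fix $h$ and an attribute with $r_a>0$, and write $\tau_a=w_a/\ell$. The normalizer of $\pi_u$ is at least $1$. Hence $\mathbb E_{c\sim\pi_u}d_a(u,c)$ is at most $\tau_a$ times the entropy of $\pi_u$, and so at most $\tau_a\ln|\mathcal T_a|\le w_a$. Since $\sum_aw_a=h$,

$$\mathbb E_{c\sim\pi_u}\|\xi_a(c)-\xi_a(u)\|\le2\sqrt{w_a},\qquad\|\phi(x)-\xi(x)\|\le2\sqrt h.\tag{7}$$

*Privacy.* Let $d_a(u,u')\le r_a$.

If $r_a\le\tau_a$, then $|\pi_{u'}(c)-\pi_u(c)|\le(e^{2r_a/\tau_a}-1)\pi_u(c)\le7(r_a/\tau_a)\pi_u(c)$. Write

$$\phi_a(u')-\phi_a(u)=\sum_c\big(\pi_{u'}(c)-\pi_u(c)\big)\big(\xi_a(c)-\xi_a(u)\big).$$

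By (7), its norm is at most $14\ell r_a/\sqrt{w_a}$.

If $r_a>\tau_a$, then (7) bounds the norm by $2\sqrt{r_a}+4\sqrt{w_a}\le6\ell r_a/\sqrt{w_a}$.

In both cases the squared norm is at most $196\ell^2r_a\Gamma/h$. An edge changes only one attribute, so $\Sigma_h$ satisfies Definition 1 for the encoded policy. Its trace is $196\ell^2m\Gamma^2/h$. With opening cost $\lambda/\sqrt h$, the Euclidean case gives cost $O(\ell^{12})\Gamma^2/\lambda^2$ for each of the $O(\ell)$ scales.

*Accuracy.* Take a scale $h\in[s_i,2s_i]$. At least $\lambda/h$ rows lie within Gower distance $h$ of $x_i$. By (7), their encodings lie within $6\sqrt h$ of $\phi(x_i)$. For opening cost $\lambda/\sqrt h$, the crowd radius of $\phi(x_i)$ is therefore at most $6\sqrt h$.

The Euclidean case gives a point $c$ within $O(\sqrt h)$ of $\phi(x_i)$, and by (7) also of $\xi(x_i)$. Its decoding $z$ satisfies

$$d(z,x_i)\le4\|\xi(z)-\xi(x_i)\|^2\le16\|c-\xi(x_i)\|^2=O(s_i).\qquad∎$$

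### A.3 Proofs for Section 6

We use two standard information bounds.

First, suppose $X$ is determined by $q$ independent variables, and changing any one of them moves the table by at most $k'$ neighbor steps. Suppose also that the rest of the table is independent of $X$. By the chain rule, conditioning each variable on all the others,

$$I(X;\nu)\le q\,k'^2\rho.\tag{8}$$

Second, we use Fano's inequality. If an event has probability at most $p_0$ when $X$ and $Y$ are drawn independently, its probability under their joint law is at most $(I(X;Y)+\ln2)/\ln(1/p_0)$.

**Lemma 12 (Errors add over groups).** Let $R_1,\dots,R_K$ be disjoint regions, all at distance at least $t$ from a point $z_0$. Let $X_g$ be a random point whose open $t$-ball lies in $R_g$. Let $D$ have $k$ copies of each $X_g$, and all other rows equal to $z_0$. Suppose every point $Y$ computed from $\nu$, possibly at random, has $\Pr[d(Y,X_g)<t]\le2/3$ for every $g$. Then $\mathbb E\,W_1(\mu_D,\nu)\ge Kkt/(50n)$.

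*Proof.* Let $q_g$ be the fraction of $\nu(R_g)$ lying at distance less than $t$ from $X_g$, with $q_g=0$ if $\nu(R_g)=0$. Sampling $Y$ from $\nu$ conditioned on $R_g$ shows that $\mathbb Eq_g\le2/3$. Let $\bar q$ be the mean of the $q_g$, and put $\omega=Kk/n$.

If $\sum_g\nu(R_g)\ge5\omega/4$, mass at least $\omega/4$ must travel from $z_0$ into the regions. Otherwise, by Cauchy–Schwarz, the mass of the groups that travels less than $t$ is at most

$$\sum_g\min\big(k/n,\ \nu(R_g)q_g\big)\le\sum_g\sqrt{(k/n)\,\nu(R_g)\,q_g}\le\omega\sqrt{5\bar q/4}.$$

In both cases $W_1\ge(t\omega/4)\big(1-\sqrt{5\bar q/4}\big)$. By Jensen's inequality, the expectation is at least $(t\omega/4)(1-\sqrt{5/6})\ge t\omega/50$. ∎

**Proof of Theorem 10(a).** We follow the determinant method of [27], working in the span of $\mathcal E$.

Choose a distribution on $\mathcal E$ that maximizes $\operatorname{tr}\Lambda^{1/2}$, where $\Lambda=\mathbb E\,\delta\delta^{\mathsf T}$. The matrix $\Lambda$ is nonsingular. Otherwise, moving a small weight $\gamma$ to a vector outside its range would gain order $\sqrt\gamma$ and lose only $O(\gamma)$.

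The first-order condition is $\delta^{\mathsf T}\Lambda^{-1/2}\delta\le\operatorname{tr}\Lambda^{1/2}$ for all $\delta\in\mathcal E$. Thus $\Sigma=(\operatorname{tr}\Lambda^{1/2})\Lambda^{1/2}$ satisfies Definition 1, and $\Gamma\le\operatorname{tr}\Lambda^{1/2}$. If $a_1\ge a_2\ge\dots$ are the eigenvalues of $\Lambda$, some $q$ therefore has

$$q\sqrt{a_q}\ge\Gamma/(1+\ln N).$$

By Cauchy–Binet, $q$ independent draws span a parallelepiped of expected squared volume at least $q!\,a_1\cdots a_q$. So we can fix $\delta_1,\dots,\delta_q\in\mathcal E$ spanning volume at least $(qa_q/e)^{q/2}$.

Put $M=\lfloor1/(8k\sqrt\rho)\rfloor$ and $t=Mq\sqrt{a_q}/28$. Let $X_g=o_g+\sum_j\theta_{gj}\delta_j$, with the $\theta_{gj}$ independent and uniform on $[0,M]$. Place the offsets $o_g$ and the point $z_0$ far enough apart for Lemma 12.

Changing one $\theta_{gj}$ takes at most $kM$ neighbor steps, so (8) gives $I(X_g;\nu)\le q/64$. A ball of radius $t$ meets a $q$-dimensional plane in volume at most $(t\sqrt{2\pi e/q})^q$. A fixed ball therefore contains $X_g$ with probability at most $(e\sqrt{2\pi}/28)^q\le4^{-q}$. By Fano's inequality,

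$$\Pr[d(Y,X_g)<t]\le\frac{q/64+\ln2}{q\ln4}<\frac23.$$

Lemma 12 and $kM\ge1/(16\sqrt\rho)$ complete the proof. ∎

**Proof of Theorem 10(b).** For each protected attribute $a$, fix an edge of length $r_a$. Give $X_g$ the $g$-th combination of unprotected values, and an independent uniform endpoint of each fixed edge. Give $z_0$ the last combination. Put $t=\Gamma/20$, and let $R_g$ contain the records whose unprotected part is at distance less than $t$ from combination $g$.

Given $Y$, form $\hat Y$ by using combination $g$ and rounding each protected attribute to the nearer endpoint. Then $d(\hat Y,X_g)\le2d(Y,X_g)$.

Switching one endpoint takes $k$ neighbor steps. By Pinsker's inequality, it changes the output law by at most $\sqrt{k^2\rho/2}<0.1$ in total variation. Each protected attribute of $\hat Y$ is therefore wrong with probability at least $0.45$.

So $d(\hat Y,X_g)$ has mean at least $0.45\Gamma$ and never exceeds $\Gamma$. It is below $\Gamma/10$ with probability at most $0.55/0.9<2/3$. Lemma 12 and $k\ge1/(16\sqrt\rho)$ complete the proof. ∎

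**Proof of Theorem 11.** Draw the group values $X_g$ independently and uniformly. Apply (8) with $q=p$ in case (a) and with $q=1$ in case (b). Both give $I(X_g;\nu)\le p/64$.

Call a point *served* if $\nu$ puts mass at least $1/(2K)$ within distance $1/4$ of it. By Hoeffding's and Markov's inequalities, any fixed $\nu$ serves a uniform point with probability at most $2Ke^{-p/8}\le e^{-p/16}$. By Fano's inequality, $X_g$ is served with probability at most $1/4+16\ln2/p\le1/2$.

When $X_g$ is not served, at least half of its group's mass travels more than $1/4$. The expected error is thus at least $\frac12\cdot\frac12\cdot\frac14=\frac1{16}$. ∎
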